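# A note about the removal of redundant arcs from Influence Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagiuoli and Zaffalon gave a d-separation test for the arcs entering the decisions of an influence diagram with finitely many states and one value node. They proved that deleting the arcs it selects leaves the optimal expected value unchanged. In this note we prove their theorem directly from the definitions. We erase the arcs leaving a decision and its parents, and take the connected component of the value node. This splits each term of the expected value into a non-negative factor that does not contain the decision and a factor that contains no redundant variable. The proof uses neither the soundness theorem for d-separation nor its intersection property, and it never conditions on an event. Zero probabilities are allowed, and the no-forgetting property is not needed.

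*Key words:* Influence diagrams, Redundant arcs, d-separation, Optimal strategy

## 1 Introduction

An influence diagram (ID) represents a decision problem by a directed graph, in which the parents of a decision are the variables observed when it is taken. The size of a decision function is exponential in the number of these parents, so it pays to know which of them can be ignored. Fagiuoli and Zaffalon [5, Theorem 7] proved that, proceeding from the last decision to the first, one may discard every parent that is d-separated from the value node by the decision and its other parents. Shachter [10] gave a related algorithm. Lauritzen and Nilsson [6,7] extended the result to diagrams with limited memory and several value nodes.

The proof in [5] has three layers. A graphical lemma merges the separations of the single parents into a separation of their union. The soundness theorem for d-separation [8,11] turns this into a conditional independence. A calculation with conditional probabilities, restricted to the states compatible with the strategy, then gives the result. The shortest later proofs that we know have the same basis. Everitt et al. [4, Theorem 15] deduce the case of one decision and one arc from soundness. To remove all the redundant arcs of that decision, [3, Lemmas 24 and 25] adds the intersection property of d-separation.

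We replace the three layers with one rerouting of a path and one use of the distributive law. No earlier result is invoked, although the devices we use have a history. Summing out barren nodes is due to Shachter [9]. Erasing the arcs that leave observed nodes is Darwiche's test for d-separation [1, Theorem 4.1], which Di Guardia et al. [2] adapt to give a direct proof of soundness. The closest relative of our factorization is the decomposition of Zhang [12], who splits a no-forgetting diagram at its last decision by means of the moral graph and reads off irrelevant parents. Dropping a non-negative factor from a maximization is also standard; see [7, Theorem 5]. Our contribution is the short passage from the parent-by-parent criterion of [5] to such a factorization, with no statement of independence in between.

Section 2 fixes the notation, and section 3 explains the obstacle met by an argument through independence. The theorem is proved in section 4, illustrated in section 5 and discussed in section 6. The Appendix contains the rerouting argument.

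## 2 A formal description of the model

Let $G=(N,A)$ be a finite directed acyclic graph. We write $\pi(t)$ for the set of parents of a node $t$, and $\underline{\pi}(t)=\pi(t)\cup\{t\}$. For a set $S$ of nodes, $\underline{\pi}(S)=\bigcup_{t\in S}\underline{\pi}(t)$. Every node counts as one of its own ancestors. Each node $t$ has a variable $X_t$ with a finite non-empty set of states $\Omega_t$, and $x_S\in\Omega_S$ denotes a joint state of the nodes in $S$.

**Definition 1** *An **influence diagram** consists of such a graph and a partition $N=C\cup D\cup\{v\}$ into chance nodes, decision nodes and a value node, with a conditional probability table $p_t=P[x_t\mid x_{\pi(t)}]$ for each $t\in C\cup\{v\}$. The node $v$ has no children, and $\Omega_v\subset\mathbb{R}$.*

A utility function is the case in which $p_v$ takes only the values 0 and 1. In [5] the decisions must also lie on a directed path and satisfy the no-forgetting property. We impose neither condition, so deleting arcs into decision nodes always leaves an influence diagram.

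**Definition 2** *A **decision function** for $d\in D$ is a map $\delta:\Omega_{\pi(d)}\to\Omega_d$. Its table $p_d$ equals 1 if $x_d=\delta(x_{\pi(d)})$ and 0 otherwise. A **strategy** assigns a decision function to every decision node.*

The expected value of a strategy $s$ is

$$E_s[X_v]=\sum_{x_N}x_v\prod_{t\in N}p_t. \tag{1}$$

**Definition 3** *The **optimal expected value** is the maximum of (1) over the finitely many strategies. A strategy attaining it is **optimal**.*

A *path* is a sequence of distinct nodes, consecutive ones being joined by an arc in either direction. An interior node is a *collider* if both of its arcs on the path enter it. A path with endpoints outside a set $M$ is *active* given $M$ if

- no arc of the path leaves a node of $M$ (that is, no non-collider is in $M$), and
- every collider is an ancestor of a node of $M$.

If no path between $t$ and $v$ is active given $M$, the two nodes are *d-separated* by $M$ [8], and we write $t\underset{M}{\perp}v$.

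## 3 Redundancy and conditional independence

Suppose that a decision $d$ earns 1 for guessing a hidden fair bit and 0 otherwise, and that it observes two exact copies of the bit. Each copy is conditionally independent of the utility, given the other copy and $d$. Yet deleting both observations lowers the optimal expected value from $1$ to $1/2$.

Neither copy is d-separated from $v$ here, so the theorem is not contradicted. The example does show that independences obtained one parent at a time cannot simply be combined. This is the role of Lemma 6 in [5] and of the intersection property in [3].

We shall prove instead that each redundant variable *does not occur* in a certain expression. The expression is the same for all of them, so there is nothing left to combine.

## 4 Removal of the redundant arcs

**Definition 4** *For a decision node $d$, let*

$$\Gamma(d,G)=\Big\{t\in\pi(d)\ \Big|\ t\underset{\underline{\pi}(d)\setminus\{t\}}{\perp}v\ \text{ in } G\Big\}.$$

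*Given an enumeration $D_1,\dots,D_k$ of $D$, put $G_k=G$. For $i=k,\dots,1$, put $\Gamma_{D_i}=\Gamma(D_i,G_i)$, and obtain $G_{i-1}$ from $G_i$ by deleting the arcs from $\Gamma_{D_i}$ to $D_i$.*

For the temporal order of the decisions, these are the sets of [5]. As in the example and the proofs of that paper, the conditioning set includes the decision itself.

Fix a decision node $d$, and let $W$ be the set of nodes that are ancestors of $d$ or of $v$. Let $H$ be the subgraph of $G$ induced by $W$, with every arc that leaves a node of $\underline{\pi}(d)$ erased. Let $K$ be the connected component of $v$ in $H$, directions being ignored. The node $d$ is isolated in $H$, so $W$ is the disjoint union of $K$, $\{d\}$ and a remainder $L$. The following lemma is proved in the Appendix.

**Lemma 5** *(a) Every child of $d$ in $W$ belongs to $K$. (b) No node of $\Gamma(d,G)$ belongs to $\underline{\pi}(K)$.*

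**Theorem 6** *For every influence diagram as in Definition 1, and every enumeration $D_1,\dots,D_k$ of its decisions, the optimal expected value is unchanged when the arcs from $\Gamma_{D_i}$ to $D_i$ are deleted for $i=k,\dots,1$.*

**PROOF.** Each $G_i$ is the graph of an influence diagram, so it suffices to treat one decision $d$ of an arbitrary diagram. Write $I=\pi(d)$ and $\Gamma=\Gamma(d,G)$. Deleting the arcs from $\Gamma$ to $d$ amounts to allowing in (1) only those decision functions $\delta$ for $d$ that ignore $x_\Gamma$. Fix the other decision functions as in an optimal strategy. We must show that (1) is then maximized by such a $\delta$.

In (1), sum out the variables outside $W$, children before parents. When its turn comes, each of them occurs only in its own table, which sums to 1. This leaves (1) with $W$ in place of $N$.

A parent of a node $n\in W$ either belongs to $I\cup\{d\}$ or lies in the same component of $H$ as $n$. Hence, by Lemma 5(b), the tables of $K$ involve only $x_{K\setminus I}$, $x_{I\setminus\Gamma}$ and $x_d$. By Lemma 5(a), the tables of $L$ involve only $x_{L\setminus I}$ and $x_I$. Since $v\in K\setminus I$, we may define

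$$f(x_{I\setminus\Gamma},x_d)=\sum_{x_{K\setminus I}}x_v\prod_{n\in K}p_n,\qquad g(x_I)=\sum_{x_{L\setminus I}}\ \prod_{n\in L}p_n\ \ge 0.$$

Neither function depends on $\delta$. The remaining table $p_d$ sets $x_d=\delta(x_I)$, so the distributive law gives

$$E_s[X_v]=\sum_{x_I}g(x_I)\,f\big(x_{I\setminus\Gamma},\delta(x_I)\big). \tag{2}$$

For each $x_{I\setminus\Gamma}$, let $\delta$ choose a state $x_d$ that maximizes $f(x_{I\setminus\Gamma},x_d)$. This decision function ignores $x_\Gamma$ and, since $g\ge0$, it maximizes every term of (2). ∎

## 5 Example

Let $d$ observe three chance nodes $a,b,c$, and let $h,m,z$ be unobserved chance nodes. Besides the three arcs entering $d$, the graph has the arcs

$$d\to v,\quad h\to v,\quad h\to a,\quad b\to a,\quad m\to b,\quad m\to c,\quad c\to z,\quad h\to z.$$

The active paths $a\leftarrow h\to v$ and $b\to a\leftarrow h\to v$ show that $a$ and $b$ are not in $\Gamma$. Every path from $c$ to $v$ either has the collider $z$ or has an arc leaving $a$, $b$ or $d$. Thus $\Gamma=\{c\}$.

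The node $z$ lies outside $W$ and is summed out. The arcs of $H$ are $h\to v$, $h\to a$, $m\to b$ and $m\to c$, so $K=\{v,h,a\}$ and $L=\{m,b,c\}$. For a utility function $u(x_h,x_d)$, the two factors are

$$f=\sum_{x_h}u(x_h,x_d)\,P[x_h]\,P[x_a\mid x_h,x_b],\qquad g=\sum_{x_m}P[x_m]\,P[x_b\mid x_m]\,P[x_c\mid x_m].$$

The decision occurs only in $f$, and $x_c$ only in $g$. The observation $b$ is kept although it lies in $L$, because it has a child in $K$.

## 6 Comments

The proof is simpler because of what it omits. If soundness and the intersection property are both taken for granted, the earlier proofs are short too. Here neither is assumed, and neither has to be proved along the way. The reason is that all the conditioning sets $\underline{\pi}(d)\setminus\{t\}$ contain $d$. An ancestor of $d$ is therefore an admissible collider for every $t$, and a single component $K$ serves for all the parents. Since nothing is divided, states of probability zero need no separate treatment. Since the other decisions enter only as fixed tables, their order plays no role.

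The backward computation of an optimal strategy in [5] can also be read from (2). Under the assumptions made there, $\underline{\pi}(D_j)\subseteq\pi(D_i)$ holds in $G_i$ for $j<i$. For $d=D_i$ the earlier decisions are then isolated in $H$, so their tables do not occur in $f$. Once the later decision functions have been chosen, a maximizer of $f$ is thus a best choice for $D_i$ whatever the earlier ones are.

Fagiuoli and Zaffalon suggest an extension to decomposable utilities. For a sum over several childless value nodes this is known [6,7], and the same proof gives it. Let $U$ be the set of value nodes that descend from $d$, and require d-separation from every node of $U$ in the definition of $\Gamma$. The expectation of any other value node does not depend on $\delta$, as one sees by summing out its non-ancestors. Take for $W$ the ancestors of $U\cup\{d\}$, and for $K$ the union of the components of $H$ that meet $U$. It remains to replace $x_v$ by $\sum_{u\in U}x_u$ in $f$, and "to $v$" by "to a node of $U$" in the Appendix.

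## 7 Appendix

**Proof of Lemma 5.** Call a node of $W$ *late* if it is not an ancestor of $d$. In particular, $v$ is late and no node of $\underline{\pi}(d)$ is. By the definition of $W$, each late node has a directed path to $v$. All the nodes of this path are late, so it lies in $H$.

(a) By acyclicity, a child of $d$ in $W$ is late. Hence it is joined to $v$ in $H$.

(b) Let $t\in\pi(d)\cap\underline{\pi}(K)$, and put $M=\underline{\pi}(d)\setminus\{t\}$. Since $t$ is in $K$ or has a child in $K$, some path from $t$ to $v$ lies in $H$, except possibly for a first arc leaving $t$. Follow this path to its first late node $n$, and continue from there along a directed path to $v$.

The nodes before $n$ are ancestors of $d$ and the others are late, so no node is repeated. Every arc used belongs to $H$ or leaves $t$, so none leaves a node of $M$. Every collider comes before $n$, and is therefore an ancestor of $d\in M$. The new path is thus active given $M$, and $t\notin\Gamma(d,G)$. ∎
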